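# Epistemic Capacity: Coding Makes Scarce Attention Clairvoyant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decoder can screen $K$ records cheaply but has only a budget $B$ for verifying them. You [1] bounded what it learns from exogenous records and proposed an end-to-end theory, *epistemic communication*, that also covers how records are produced. We determine the capacity of this problem for cooperating producers. Verification may be sequential, revisit records, and use correlated tools with different costs. For every finite model with public artifacts and every prior, the optimal log-loss gain is $\mathbb E\min\{-\log P(\Theta),\,KC(B/K)\}+o(K)$. Here $C$ is a single-letter concave program in which an oracle that sees the unread contents chooses what to verify. For binary contents and no producer-side state information, this oracle value is attained even when all records are written in advance. In You's haystack model, coding replaces the $\sqrt{JKB}$ law by an additive one. At fixed $B/K$, weak screening is worth $JK$ bits to first order, for both Gaussian and Pareto scores.

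## 1 Introduction

### 1.1 Background and key problem

Attention-constrained inference (ACI) [1] models a reader who can skim many records and check few. A fraction $p$ of the records are informative, screening gives $J$ bits about whether a record is one of them, and verifying an informative record yields $I_{\rm ver}$ bits. The JaKoB law bounds the resulting *epistemic throughput* by $I_{\rm ver}(Bp+O(\sqrt{JKB}))$.

That law optimizes the reader alone. It does not let a record cite another record or be written to make another easier to check. The closing section of [1] asks for a theory that includes production, sequential verification, and ladders of correlated checks. The basic question of such a theory is its capacity:

> How much can be learned when the records and the reader's attention are designed together?

Two things make this question unlike ordinary channel coding. The decoder chooses each observation using everything it has seen, so the induced channel has memory. There is also a circularity: the contents determine which records are worth verifying, and verification is how the decoder learns the contents.

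### 1.2 Main contributions

**A capacity theorem.** Theorem 6 gives the throughput of every finite verification ladder under every prior. Suppose there is one unit-cost tool and the producers have no state information. Write $X$ for the content of a record, $Z$ for its screening output, and $V$ for its verification output. Then the capacity per record is

$$
C(\alpha)=\max_{P_X,\;P_{S|X,Z}:\ \mathbb P(S=1)\le\alpha}\Big\{I(X;Z)+\mathbb P(S=1)\,I(X;V\mid Z,S=1)\Big\},\qquad \alpha=B/K .
$$

The selection $S$ may depend on $X$, which the decoder does not know.

**Clairvoyance without feedback.** For binary contents, the oracle value of every such ladder is attained by records written in advance (Theorem 8). For example, let screening flip each bit with probability $\beta<1/2$, and let verification reveal the bit. With $h$ the binary entropy,

$$
C(\alpha)=1-h(\beta)+\alpha\,h\big(\min\{\tfrac12,\beta/\alpha\}\big),\qquad 0<\alpha\le1. \tag{1}
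$$

Each of the first $2\beta K$ verifications is worth a full bit. With independent uniform bits it is worth $h(\beta)$, about $0.08$ bits when $\beta=0.01$.

**An additive haystack law.** In the model of [1], let the producers know which records are informative. At fixed $\alpha$, weak screening then gives capacity $C_0(\alpha)+J+O(J^{3/2})$, with $C_0$ explicit (Corollary 12). Even with no screening, the yield per verification tends to

$$
\log\big(1+p(2^{I_{\rm ver}}-1)\big)\qquad(\alpha\to0).
$$

For $p=0.01$ and $I_{\rm ver}=100$, this is about $93$ bits. The baseline $pI_{\rm ver}$ of [1] is one bit.

### 1.3 Paper organization

Sections 2 and 3 cover earlier work and the model. The results are in Section 4, and Section 5 discusses their scope. Appendix A solves two benchmarks. Appendices B and C give the proofs.

## 2 Related Work

### 2.1 Decoder-side information acquisition

Costly decoder actions appear in source coding with a vending machine [2]. The closest channel model is the probing capacity of Asnani, Permuter and Weissman [3]. Their Theorem 4 treats decoder actions that depend on past outputs. Their Note 5 considers a decoder that sees the whole output and then chooses all actions at once, and leaves that problem open. Our decoder can in addition use each verification to choose the next, anywhere in the block. Theorem 13 shows that this strictly increases the rate.

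Adapting the measurement from one channel use to the next gives no capacity gain in the setting of [4]. It does help when there is a persistent state to learn [5]. Adaptive re-reading of flash memory is studied in [6]. We know of no earlier capacity theorem for a general decoder that revisits symbols in an order of its choice.

### 2.2 Verification and rational inattention

Sequential search among exogenous candidates is studied in [7]. In [8], a sender directs a verifier's checks through a separate message. Our directions must pass through the same screening and verification channels as the content.

Our haystack formula is a rational-inattention objective [9, 10], with the information cost derived from a coding problem. Corollary 12 uses the idea of locally invariant posteriors from [11].

### 2.3 Techniques

The proof of Theorem 6 combines shrinking feedback blocks [12], the description of past states in later blocks [13], and channel simulation by rejection sampling [14]. The proof of Theorem 8 combines superposition coding [15] with Skorokhod's two-point embedding [16]. Morris and Strack [17] used such embeddings to realize posterior distributions on two states by sequential sampling. The new step here is to generate the belief process from layers of the message itself, so that observing it costs no rate.

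## 3 System Model

Logarithms are base 2. Alphabets are finite unless stated otherwise. We write $\mathrm{kl}(\cdot\|\cdot)$ for binary relative entropy.

### 3.1 Records and verification ladders

**Assumption 1 (Ladder).** Publishing a record with content $x$ generates a type $T$ and a screening output $Z$ with law $W(t,z|x)$. The decoder sees $Z$. The *file* of a record is the list $f=(z,a_1,v_1,\dots,a_k,v_k)$ of its screening output, the tools applied to it, and their outputs. While $k<d$, the decoder may apply a tool $a$ at cost $c(f,a)\ge0$ and observe $V\sim W(v|x,t,f,a)$. Each draw uses fresh randomness.

The type is the part of a record's state that producers get to know. If $T$ is constant, we call the producers *uninformed*. State hidden from everyone can be absorbed into $W$, since $W$ may depend on the whole file.

### 3.2 Protocols and log-loss

The latent state $\Theta$ takes finitely many values, and its prior may depend on $K$. Put $\iota(\theta)=-\log P(\theta)$. The producers know $\Theta$ and act as one encoder.

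At each step, the decoder uses the transcript so far to request the next record or to apply a tool to a published record. A window has $K$ records, and the total cost must be at most $B$ on every run. Shared randomness is allowed and is included in the final transcript $Y$.

**Assumption 2 (Public artifacts).** The content $X_i$ may depend on $\Theta$, the earlier types $T^{i-1}$, and the transcript at the time of publication.

**Definition 3 (Offline protocols).** A protocol is *offline* if $X^K$ depends only on $\Theta$ and the shared randomness.

The Bayes log-loss is $H(\Theta|Y)$. The epistemic throughput is therefore

$$
\mathrm{Gain}(K,B)=\sup_{\text{protocols}} I(\Theta;Y).
$$

### 3.3 Haystack specialization

**Assumption 4 (Haystack).** The pair $(T,Z)$ is independent of the content, with $T\sim\mathrm{Bern}(p)$ and $0<p<1$. Here $Z$ may take values in any standard Borel space. Put $J=I(T;Z)$ and $\eta(Z)=\mathbb P(T=1|Z)$. There is one unit-cost tool, $d=1$, and verification returns $(T,V)$. If $T=0$, then $V$ is constant. If $T=1$, then $V$ is the output on input $X$ of a fixed channel of capacity $I_{\rm ver}>0$.

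These are the benchmark channels of [1], with the channel inputs now chosen by the producers.

## 4 Main Theoretical Results

Throughout, $\alpha>0$ is fixed and $B=\alpha K$.

### 4.1 The capacity of a verification ladder

**Definition 5 (Oracle rules).** An *oracle rule* consists of a law $P_X$ and a kernel $\psi(a|x,t,f)$ that chooses a tool or the stop action $\bot$. On one record it generates $X,T,Z,A_1,V_1,\dots,A_d,V_d$, with all entries equal to $\bot$ after stopping. Let $F_k=(Z,A_1,V_1,\dots,A_k,V_k)$. The rate of the rule is

$$
R=I(X;Z)+\sum_{k=1}^d\Big[I(X;V_k\mid F_{k-1},A_k)-I(T;A_k\mid X,F_{k-1})\Big]. \tag{2}
$$

Let $C(\alpha)$ be the maximum of $R$ over rules with expected cost at most $\alpha$.

**Theorem 6 (Epistemic capacity).** Under Assumptions 1 and 2, there is a sequence $\epsilon_K\to0$, depending only on the ladder and $\alpha$, such that for every prior

$$
\Big|\mathrm{Gain}(K,\alpha K)-\mathbb E\min\{\iota(\Theta),KC(\alpha)\}\Big|\le K\epsilon_K . \tag{3}
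$$

Moreover, $C(\alpha)$ is the maximum of a concave function over a polytope.

For $K$ i.i.d. claims $\Theta_1,\dots,\Theta_K$, the throughput per record thus tends to $\min\{H(\Theta_1),C(\alpha)\}$.

Formula (2) charges the oracle for using $T$ but not for using $X$. Directions that depend on the content reveal part of the message, so the bits spent on them are recovered. Directions that depend on the type describe nature, and those bits are lost.

### 4.2 Achievability without feedback

The general scheme lets later records react to public artifacts. To remove this feedback, we use the following lemma.

Let $U_0,\dots,U_L$ be finite auxiliary variables, jointly distributed with $X$, with $U_0$ independent of $X$. They do not affect the ladder given $X$. Write $U^\ell=(U_0,\dots,U_\ell)$. A *layered policy* treats one record at times $\ell=0,\dots,L$. At time $\ell$ it applies zero or more tools, each determined by $U^\ell$ and the current file. Let $\tilde F_\ell$ be the file after time $\ell$, with $\tilde F_{-1}=Z$.

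**Lemma 7 (Layers are free).** Suppose the producers are uninformed and a layered policy has expected cost at most $\alpha$. Put

$$
\tilde R=I(X;Z)+\sum_{\ell=0}^L I(X;\tilde F_\ell\mid U^\ell,\tilde F_{\ell-1}). \tag{4}
$$

Then offline protocols achieve gain at least $\mathbb E\min\{\iota(\Theta),K\tilde R\}-o(K)$, uniformly over priors.

The layers are fixed before any output is drawn, so one sequence of layers must serve every file that may occur. For binary contents, a random walk does this.

**Theorem 8 (Binary contents need no feedback).** For every ladder with binary contents and uninformed producers, (3) also holds when the supremum is restricted to offline protocols.

For larger alphabets, the oracle value is attained offline when verification is sparse.

**Corollary 9 (Sparse verification).** Suppose the producers are uninformed, $d=1$, and there is one unit-cost tool. Suppose the screening channel attains its capacity $C_{\rm scr}$ at a law of full support. Let $C_{\rm ver}$ be the maximum over $z$ of the capacity of $W(v|x,z)$ on the inputs $\{x:W(z|x)>0\}$. Then for all sufficiently small $\alpha$,

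$$
C(\alpha)=C_{\rm scr}+\alpha C_{\rm ver},
$$

and this value is attained offline.

With informed producers, public artifacts can matter by an arbitrarily large factor.

**Proposition 10 (The value of public artifacts).** For every $p\in(0,1)$ and integer $r\ge2$, there is a ladder with $C(p)\ge p\log r-1$ and the following property. If the producers know $\Theta$ and all types but do not see the transcript, the gain under budget $pK$ is at most $K(p^2\log r+2)$.

### 4.3 The haystack regime

**Theorem 11 (Haystack capacity).** Under Assumptions 2 and 4, define

$$
C_Z(\alpha)=\sup_{P_{S|T,Z}:\ \mathbb P(S=1)\le\alpha}\Big\{I_{\rm ver}\,\mathbb P(S=T=1)-I(T;S\mid Z)\Big\},\qquad S\in\{0,1\}. \tag{5}
$$

Then

$$
\mathbb E\min\{\iota(\Theta),KC_Z(\alpha)\}-o(K)\le \mathrm{Gain}(K,\alpha K)\le KC_Z(\alpha).
$$

The upper bound holds for every $K$, even if the producers know all types and screening outputs in advance.

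For $0<\alpha<1$, let $q_0<p<q_1$ be the unique solution of

$$
\alpha q_1+(1-\alpha)q_0=p,\qquad \frac{q_1}{1-q_1}=2^{I_{\rm ver}}\frac{q_0}{1-q_0}, \tag{6}
$$

and put

$$
C_0(\alpha)=\alpha q_1I_{\rm ver}-\alpha\,\mathrm{kl}(q_1\|p)-(1-\alpha)\,\mathrm{kl}(q_0\|p).
$$

**Corollary 12 (Additive law).** Let $\pi=\mathbb P(\eta(Z)\notin[q_0,q_1])$. There is a constant $c$, depending only on $(p,\alpha,I_{\rm ver})$, such that

$$
C_0(\alpha)+J-c\pi\le C_Z(\alpha)\le C_0(\alpha)+J. \tag{7}
$$

Also, $C_0(\alpha)/\alpha\to\log(1+p(2^{I_{\rm ver}}-1))$ as $\alpha\to0$.

Every screen whose scores lie in $[q_0,q_1]$ is therefore worth exactly $J$ bits per record. No heavy-tailed screen with the same $J$ is worth more.

In the weak-screening model of [1], the log-odds fluctuate by $\varepsilon G$ with $\mathbb E|G|^3<\infty$, and $J\asymp\varepsilon^2$. Markov's inequality gives $\pi=O(\varepsilon^3)$. Hence $C_Z(\alpha)=C_0(\alpha)+J+O(J^{3/2})$ at fixed $\alpha$, which covers both the Gaussian and the Pareto examples of [1].

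These results are consistent with the JaKoB converse. That converse assumes that a verified record says nothing about the types of other records.

## 5 Discussion and Conclusion

### 5.1 Design principles

The optimal schemes suggest two principles. First, a reader should verify where a record's screening output conflicts with what it has decoded elsewhere. This is how a verification becomes worth a full bit in (1).

Second, producers should spend some content on citations. When verification is sparse and $I_{\rm ver}$ is large, pointing to an informative record costs about $\log(1/p)$ bits. Rarity then subtracts that amount from the yield, whereas with exogenous records it multiplies the yield by $p$.

### 5.2 Limitations and open directions

Achievability assumes cooperating producers and long random codes, and we make no claim about computational efficiency. The converse also bounds non-cooperating producers with the same information.

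For uninformed producers with three or more content symbols, we do not determine the offline capacity beyond Corollary 9. We expect that it can be smaller than $C(\alpha)$, because a belief in higher dimensions can move around a target without hitting it. We have not proved this.

## Appendix A: Two Fully Solved Benchmarks

The producers are uninformed in both benchmarks.

**Theorem 13 (Noisy screening, exact verification).** Let $X$ be binary, let $Z=X\oplus N$ with independent $N\sim\mathrm{Bern}(\beta)$ and $0<\beta<1/2$, and let one unit-cost tool reveal $X$. Then (1) holds and is attained offline. At $\alpha=2\beta$, offline protocols that choose the whole verified set from $Z^K$ fall short of $KC(\alpha)$ by $\Omega(K)$.

Thus no one-batch rule, including top-$B$ selection under any score, attains the offline capacity.

**Proposition 14 (Re-reading without loss).** Suppose $Z$ is constant, and one unit-cost tool returns a fresh sample from a channel $W(v|x)$ of capacity $C_W$, up to $d$ times per record. Put $\kappa=\sum_v\min_xW(v|x)$. Then

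$$
C(\alpha)=\alpha C_W\qquad\text{for }\alpha\le1+\kappa+\dots+\kappa^{d-1}.
$$

For a binary symmetric channel, $\kappa=2\beta$. By Theorem 8, a memory written once can therefore be read at any average rate below $1/(1-2\beta)$ reads per cell, with every read worth as much as a read of a fresh cell.

## Appendix B: Proofs for Section 4

We use the packing lemma [18] in the following form. Let $(U^n,X^n,F^n)$ be i.i.d. Consider at most $2^{nr}$ rival sequences, each drawn from $\prod P(x|u)$ independently of $F^n$ given $U^n$. If $r<I(X;F|U)$, then joint-typicality decoding identifies $X^n$ with probability tending to one.

**Lemma 15 (From bits to log-loss).** Suppose that for every $\delta>0$ and all large $K$, a protocol within budget conveys each string of $\ell=\lfloor(1-\delta)KR\rfloor$ bits with error probability at most $\delta$. Then protocols of the same kind achieve gain at least $\mathbb E\min\{\iota(\Theta),KR\}-o(K)$, uniformly over priors.

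*Proof.* Share a uniformly random function $g$ into $\{0,1\}^\ell$, and send $M=g(\Theta)$. For fixed $\theta$, the prior mass of $g^{-1}(g(\theta))$ has mean at most $P(\theta)+2^{-\ell}$. Jensen's inequality gives

$$
H(M|g)\ge-\mathbb E\log(P(\Theta)+2^{-\ell})\ge\mathbb E\min\{\iota(\Theta),\ell\}-1 .
$$

By Fano's inequality, $I(\Theta;Y)\ge I(M;Y|g)\ge H(M|g)-1-\delta\ell$. Let $\delta\to0$. ∎

### B.1 Proof of Theorem 6

**The concave program.** For a file $f$ with prefixes $f_j$, put

$$
w(x,t,f)=W(t,z|x)\prod_jW(v_j|x,t,f_{j-1},a_j).
$$

Let $\Omega$ be the finite set of triples with $w>0$. For any law $P$ of $(X,T,F_d)$ on $\Omega$, define

$$
\Phi(P)=H(Z)+\sum_kH(V_k|F_{k-1},A_k)+H(T|X,F_d)+\mathbb E\log w(X,T,F_d).
$$

This function is continuous and concave. A law $P$ comes from an oracle rule exactly when it satisfies the linear equations

$$
\begin{aligned}
P(x,t,z)&=P(x)W(t,z|x),\\
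P(x,t,F_k=(f,a,v))&=P(x,t,F_{k-1}=f,A_k=a)\,W(v|x,t,f,a)\qquad(a\ne\bot).
\end{aligned}\tag{8}
$$

For such $P$, we have $-\mathbb E\log w=H(T,Z|X)+\sum_kH(V_k|X,T,F_{k-1},A_k)$. The chain rule also gives

$$
H(T|X,Z)-H(T|X,F_d)=\sum_k\big[I(T;A_k|X,F_{k-1})+I(T;V_k|X,F_{k-1},A_k)\big].
$$

Substituting these identities shows that $\Phi(P)=R$. The cost is linear in $P$, so $C(\alpha)$ is the maximum of $\Phi$ over a polytope. Write $C=C(\alpha)$.

**Converse.** By conditioning on all protocol randomness, we may assume that the protocol is deterministic. Let $f_i$ be the final file of record $i$. Let $\hat P$ be the empirical law of the triples $(x_i,t_i,f_i)$, which takes at most $N_K=(K+1)^{|\Omega|}$ values. On every possible run,

$$
\mathbb P(t^K,y|\theta)=\prod_iw(x_i,t_i,f_i).
$$

For each possible empirical law $P$, we define two auxiliary distributions, choosing conditionals on null events arbitrarily.

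- Let $Q_P(y)$ be the law of the transcript when screening outputs are drawn from $P(z)$ and tool outputs from $P(v|f,a)$.
- Let $Q'_P(t^K|y,\theta)=\prod_iP(t_i|x_i,f_i)$. This sums to one over $t^K$, because $x_i$ is a function of $(\theta,y,t^{i-1})$.

By the definition of $\hat P$,

$$
\log\frac{\mathbb P(y|\theta)}{\mathbb P(y)}=K\Phi(\hat P)+\Lambda,
\qquad
\Lambda=\log\frac{Q_{\hat P}(y)\,Q'_{\hat P}(t^K|y,\theta)}{\mathbb P(y)\,\mathbb P(t^K|y,\theta)} .
$$

Bound the numerator in $\Lambda$ by its sum over all empirical laws. This gives $\mathbb E2^\Lambda\le N_K$, so $\mathbb E\Lambda_+\le\log(1+N_K)$. The information density on the left is also at most $\iota(\theta)$. Therefore

$$
I(\Theta;Y)\le\mathbb E\min\{\iota(\Theta),KC\}+K\,\mathbb E(\Phi(\hat P)-C)_++\log(1+N_K). \tag{9}
$$

The law $\hat P$ has cost at most $\alpha$. Its error in each equation of (8) is $1/K$ times a martingale with at most $K$ nonzero increments, each bounded by one. That error has second moment at most $1/K$.

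By compactness, for each $\delta>0$ there is $\tau>0$ such that $\Phi(P)\le C+\delta$ whenever $P$ has cost at most $\alpha$ and satisfies (8) within $\tau$. Since $\Phi$ is bounded, Chebyshev's inequality gives $\mathbb E(\Phi(\hat P)-C)_+\to0$, uniformly over protocols and priors. With (9), this proves the upper bound.

**Achievability.** Assume $C>0$, since otherwise there is nothing to prove. Call $(u,b)$ *attainable* if, for every $\delta>0$ and all large $\ell$, some protocol conveys each $\ell$-bit string with error at most $\delta$, using at most $(u+\delta)\ell$ records and cost at most $(b+\delta)\ell$. The attainable pairs form a closed set.

*Step 1: some pair is attainable.* Suppose $\bar w(f)=\sum_tw(x,t,f)$ did not depend on $x$ for any $f$. Then $\bar w(z)$, $\bar w(f,a,v)/\bar w(f)$ and $w(x,t,f)/\bar w(f)$ would be distributions in $z$, $v$ and $t$, respectively. Bounding each entropy in $\Phi$ by the corresponding cross-entropy would give $\Phi\le0$, a contradiction.

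So this sum depends on $x$ for some file $f$. Applying the tools listed in $f$ to every record gives a memoryless channel with positive capacity and bounded cost. Shannon's coding theorem supplies an attainable pair.

*Step 2: bootstrapping.* Fix an optimal oracle rule and put

$$
I_0=I(X;F_d),\qquad R_k=I(X,T;A_k|F_{k-1}),\qquad \rho=\sum_kR_k .
$$

By the chain rule, $I_0-\rho=C$. We claim that if $(u,b)$ is attainable, then so is

$$
\Big(\frac{1+\rho u}{I_0},\ \frac{\alpha+\rho b}{I_0}\Big). \tag{10}
$$

Encode $\lfloor n(I_0-\delta)\rfloor$ bits in $n$ *main* records, using a shared i.i.d. $P_X$ codebook. For $k=1,\dots,d$, the parties simulate the oracle's $k$th action on these records as follows.

The producers know the target law $P^*(a^n)=\prod_i\psi(a_i|X_i,T_i,F_{k-1,i})$. Both sides know the proposal $Q(a^n)=\prod_iP(a_i|F_{k-1,i})$, and they share independent samples from it. Put $\gamma=2^{n(R_k+\delta)}$. The producers accept each sample with probability $\min\{1,P^*/(\gamma Q)\}$. They send the index of the first accepted sample in $\lceil n(R_k+2\delta)\rceil$ bits, using new records and the protocol for $(u,b)$. The decoder applies the indicated actions to the main records.

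Compare this with the ideal process in which the main records follow the oracle rule independently. In that process, the law of large numbers gives $P^*(A^n)\le\gamma Q(A^n)$ with probability tending to one. Hence $m=\sum_{a^n}\min\{P^*,\gamma Q\}$ tends to one in probability.

The accepted sample has law $\min\{P^*,\gamma Q\}/m$, which is within total variation $1-m$ of $P^*$. Each sample is accepted with probability $m/\gamma$, so the index fits with probability tending to one. By induction on $k$, the real and ideal processes can be coupled to agree except with probability $d\delta+o(1)$.

In the ideal process, $(X^n,F_d^n)$ is i.i.d. and independent of the rival codewords, so the packing lemma recovers the message. The cost spent on main records is at most $n(\alpha+\delta)$ with probability tending to one, and the decoder aborts before exceeding this amount. Counting records and costs, and letting $\delta\to0$, proves (10).

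*Step 3: iteration.* Since $\rho<I_0$, iterating (10) converges to $(1/C,\alpha/C)$. This pair is therefore attainable, and Lemma 15 completes the proof. ∎

### B.2 Proof of Lemma 7

Put $U_{L+1}=X$ and $r_\ell=I(U_\ell;\tilde F_{\ell-1}|U^{\ell-1})$ for $1\le\ell\le L+1$. Use $n=\lfloor(1-\delta)K\rfloor$ records, and share an i.i.d. sequence $U_0^n$.

Split the message into parts $m_\ell$ of $\lfloor n(r_\ell-\delta)_+\rfloor$ bits. For each $(m_1,\dots,m_\ell)$, draw a layer-$\ell$ codeword coordinatewise from $P(u_\ell|u^{\ell-1})$, given its earlier layers. Publish the last layer.

The decoder runs time $0$ of the policy on every record. For $\ell=1,\dots,L+1$, it decodes $m_\ell$ from the current files and then, if $\ell\le L$, runs time $\ell$.

Consider the run in which the correct layer is supplied after each decoding attempt. The real run agrees with it until the first error. In this run the records are i.i.d., and the rivals in layer $\ell$ are independent of $\tilde F_{\ell-1}^n$ given the earlier layers. By the packing lemma, all layers are decoded correctly with probability tending to one. The cost is at most $\alpha K$ with probability tending to one, and the decoder aborts before exceeding it.

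It remains to sum the rates. The Markov chain $U_\ell-(X,U^{\ell-1})-\tilde F_{\ell-1}$ gives

$$
r_\ell=I(X;\tilde F_{\ell-1}|U^{\ell-1})-I(X;\tilde F_{\ell-1}|U^\ell).
$$

Regrouping the terms,

$$
\sum_{\ell=1}^{L+1}r_\ell=I(X;\tilde F_0|U_0)+\sum_{\ell=1}^LI(X;\tilde F_\ell|U^\ell,\tilde F_{\ell-1})=\tilde R,
$$

where the last equality uses the independence of $U_0$ and $(X,Z)$. Apply Lemma 15. ∎

### B.3 Proof of Theorem 8

The converse is part of Theorem 6. For achievability, fix an optimal oracle rule. We construct layered policies whose rates approach its rate.

**The oracle's beliefs.** Write $w_x(f)$ for the product of channel factors in $f$. For actions $a$, including $\bot$, put

$$
g_x(f)=P_X(x)\prod_j\psi(a_j|x,f_{j-1}),\qquad g_x(f,a)=g_x(f)\psi(a|x,f).
$$

The probability that $X=x$, the oracle reaches $f$, and it then takes $a$ is $g_x(f,a)w_x(f)$. Let $g=g_0+g_1$, discard arguments with $g=0$, and define

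$$
e(f)=\frac{g_1(f)}{g(f)},\qquad e(f,a)=\frac{g_1(f,a)}{g(f,a)},\qquad \lambda(a|f)=\frac{g(f,a)}{g(f)} .
$$

These quantities satisfy

$$
e(z)=P_X(1),\qquad e(f,a,v)=e(f,a),\qquad\sum_a\lambda(a|f)e(f,a)=e(f). \tag{11}
$$

**Menus.** By (11), $\lambda(\cdot|f)$ lies in the polytope of action laws under which $e(f,\cdot)$ has mean $e(f)$. A vertex of this polytope is either a point mass at an action of value $e(f)$, or a law on two actions whose values lie strictly on opposite sides of $e(f)$.

Write $\lambda(\cdot|f)$ as a mixture of vertices, and sample one vertex independently for each $f$. Call its support the *menu* at $f$. Let $U_0$ list all the menus.

**One walk for all files.** Let $\Gamma$ be the finite set consisting of $0$, $1$, and all values of $e$. Independently of $U_0$, let $(\mu_\ell)$ be the nearest-neighbor martingale walk on $\Gamma$, started at $P_X(1)$ and absorbed at $0$ and $1$. It is absorbed almost surely. Set $X=\mu_\infty$ and $U_\ell=\mu_\ell$ for $\ell\ge1$. Then $X\sim P_X$ and $\mathbb P(X=1|U^\ell)=\mu_\ell$.

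The policy is as follows. At file $f$, wait until the walk equals $e(f,a)$ for some action $a$ on the menu, and take that action.

By (11), the walk is at $e(f)$ when $f$ is created. A one-action menu is therefore executed at once. For a two-action menu, the walk must hit one of the two values, because it cannot skip points of $\Gamma$. By optional stopping, the hitting probabilities are those of the sampled vertex.

**Matching the oracle.** The actions are determined by the menus, the walk, and the outputs. Every history $(u^\ell,f)$ compatible with the policy thus satisfies

$$
\mathbb P(X=x,\ \text{history }(u^\ell,f))=\mathbb P(u^\ell)\,\mu_\ell^{\,x}(1-\mu_\ell)^{1-x}\,w_x(f). \tag{12}
$$

When $a$ is taken at $f$, we have $\mu_\ell=e(f,a)$. By (12), the posterior of $X$ given the *entire* history is then proportional to $g_x(f,a)w_x(f)$. This is its posterior given $(f,a)$ under the oracle rule.

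Next, fix the outputs listed in $f$, and sum $\mathbb P(u^\ell)$ over the menus and stopped paths that produce the actions in $f$ followed by $a$. By the strong Markov property and the independence of the menus, the sum is

$$
\lambda(a|f)\prod_j\lambda(a_j|f_{j-1})=g(f,a).
$$

By (12), the probability that $X=x$ and the policy ever takes $a$ at $f$ is $g_x(f,a)w_x(f)$, as under the oracle rule.

**Truncation.** Stop the policy after time $L$. Its expected cost is at most $\alpha$. Let $i(f,a)$ be the mutual information between $X$ and the next output, given $(f,a)$, under the oracle rule. By the chain rule and the equality of posteriors, (4) becomes

$$
\tilde R=I(X;Z)+\sum_{f,\ a\ne\bot}\mathbb P(a\text{ is taken at }f\text{ by time }L)\;i(f,a).
$$

As $L\to\infty$, these probabilities increase to the oracle's. Hence $\tilde R\to C(\alpha)$, and Lemma 7 finishes the proof. ∎

### B.4 Proof of Corollary 9

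The upper bound follows term by term from (2). Let $P^*$ be a full-support law attaining $C_{\rm scr}$, and let the output $z^*$ and input law $Q$ attain $C_{\rm ver}$. For small $\alpha$, define a binary layer by

$$
\mathbb P(U_1=1|X=x)=\frac{\alpha Q(x)}{P^*(x)W(z^*|x)},
$$

with value zero when $Q(x)=0$. Draw $X\sim P^*$, and verify exactly when $U_1=1$ and $Z=z^*$. This event has probability $\alpha$, and given it, $X\sim Q$. Apply Lemma 7. ∎

### B.5 Proof of Proposition 10

Let $X$ take $r$ values. Independently of $X$, let $T$ be uniform on $\{1,\dots,m\}$, and let $Z=(Z(1),\dots,Z(m))$ consist of independent $\mathrm{Bern}(p)$ bits, independent of $T$. One unit-cost tool returns $X$ if $Z(T)=1$, which we call a *hit*, and an erasure otherwise. The oracle that takes $X$ uniform and verifies exactly when $Z(T)=1$ has rate at least $p\log r-1$.

Now take a deterministic protocol in which $X^K$ is a function of $(\Theta,T^K)$. If $N$ is the expected number of hits, the chain rule bounds the gain by $K+N\log r$.

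Let $O$ list, for each record, its revealed symbol, an erasure, or "unverified". Then $H(O)\le KL$, where $L=\log(r+2)$. Let $\sigma$ consist of $\Theta$, $O$, and the screening outputs of the verified records.

Fixing $\sigma$ imposes one condition on $T^K$: the verified records must produce these outcomes. It imposes a separate condition on the unverified $Z_i$: the decoder, given these outcomes, must select this set. So $T^K$ and the unverified $Z_i$ are independent given $\sigma$.

For unverified $i$, let $\nu_i$ be the law of $T_i$ given $\sigma$. Put $D_i=\log m-H(\nu_i)$ and $b_i(t)=\mathbb P(Z_i(t)=1|\sigma)-p$. The prior is a product law and $I(T^K,Z^K;O|\Theta)\le KL$. The chain rule and Pinsker's inequality therefore give

$$
\mathbb E\sum_{i\text{ unverified}}\big(D_i+\|b_i\|_2^2\big)\le KL .
$$

The set $\{t:\nu_i(t)>m^{-1/2}\}$ has at most $\sqrt m$ elements. By data processing, its $\nu_i$-mass is at most $2(D_i+1)/\log m$. Applying Cauchy–Schwarz on its complement,

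$$
\big|\mathbb P(Z_i(T_i)=1|\sigma)-p\big|=\Big|\sum_t\nu_i(t)b_i(t)\Big|\le\frac{2(D_i+1)}{\log m}+m^{-1/4}\|b_i\|_2 .
$$

The expected sum of these errors is at most $K\epsilon_m$, where $\epsilon_m=(L+1)(2/\log m+m^{-1/4})$. At least $(1-p)K$ records are unverified, so

$$
N\le pK-p(1-p)K+K\epsilon_m=K(p^2+\epsilon_m).
$$

Choose $m$ with $\epsilon_m\log r\le1$. ∎

### B.6 Proof of Theorem 11

**Achievability.** First let $Z$ be finite. In Theorem 6, take $P_X$ capacity-achieving for the verification channel, and let the selection $S$ depend only on $(T,Z)$. Then (2) equals the objective in (5).

For general $Z$, take nested finite quantizations $Z^{(k)}$ that generate its $\sigma$-field. For any fixed joint law of $(S,T,Z)$, martingale convergence gives $I(T;S|Z^{(k)})\to I(T;S|Z)$. So the finite case suffices.

**Converse.** Fix the protocol randomness, and reveal $Z^K$ at the start as part of $Y$. Since $(T^K,Z^K)$ is independent of $\Theta$,

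$$
I(\Theta;Y)=I(\Theta,T^K;Y|Z^K)-I(T^K;Y|\Theta,Z^K).
$$

Let $(S,T,Z)$ be the verification indicator, type, and screening output of a uniformly random record. Then $\mathbb P(S=1)\le\alpha$.

Expand the first term over verification steps. Each step contributes at most the entropy of the revealed type given that record's screening output, plus $I_{\rm ver}$ times the probability that the type is $1$. By concavity of conditional entropy, the sum is at most

$$
K\big[\mathbb P(S=1)H(T|Z,S=1)+I_{\rm ver}\mathbb P(S=T=1)\big].
$$

The second term equals $KH(T|Z)-H(T^K|\Theta,Y)$. The transcript reveals the verified types. By subadditivity and concavity, this term is at least

$$
K\big[H(T|Z)-\mathbb P(S=0)H(T|Z,S=0)\big].
$$

Subtracting gives $I(\Theta;Y)\le K[I_{\rm ver}\mathbb P(S=T=1)-I(T;S|Z)]$. ∎

### B.7 Proof of Corollary 12

First maximize $I_{\rm ver}\mathbb P(S=T=1)-I(T;S)$. Its maximum at $\mathbb P(S=1)=s$ is concave in $s$ and is largest at $s=1$, so we may take $s=\alpha$. Differentiating in $\mathbb P(T=1|S=1)$ gives (6), and the optimal value is $C_0(\alpha)$. The identity

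$$
I(T;S|Z)=I(T;S)+I(T;Z|S)-J \tag{13}
$$

now proves the upper bound in (7).

Suppose $\pi=0$. Define a joint law by

$$
\mathbb P(S=1|Z)=\frac{\eta(Z)-q_0}{q_1-q_0},\qquad\mathbb P(T=1|S,Z)=q_S .
$$

It has the correct $(T,Z)$ marginal, $\mathbb P(S=1)=\alpha$, and $I(T;Z|S)=0$. By (13), it attains $C_0(\alpha)+J$.

For $\pi>0$, put $\Delta=\min\{p-q_0,q_1-p\}$ and $\gamma=\min\{1,\pi/\Delta\}$. Toss an independent coin $\xi\sim\mathrm{Bern}(\gamma)$. Let $Z'$ be a new symbol $*$ if $\xi=1$ or $\eta(Z)\notin[q_0,q_1]$, and let $Z'=Z$ otherwise.

Since $\mathbb E\eta=p$, we have $|\mathbb E[(\eta-p)\mathbf 1\{Z'=*\}]|\le(1-\gamma)\pi$. Also $\mathbb P(Z'=*)\ge\gamma$. The score of $*$ is thus within $\Delta$ of $p$, so all scores of $Z'$ lie in $[q_0,q_1]$. Moreover,

$$
I(T;Z')\ge(1-\gamma)\,\mathbb E\big[\mathrm{kl}(\eta\|p)\mathbf 1\{\eta\in[q_0,q_1]\}\big]\ge J-\pi\log\frac1{\min\{p,1-p\}}-\frac\pi\Delta .
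$$

Any $S$ generated from $(T,Z')$ satisfies $I(T;S|Z)\le I(T;S|Z,\xi)\le I(T;S|Z')$. Hence $C_Z\ge C_{Z'}=C_0+I(T;Z')$, which proves the lower bound.

As $\alpha\to0$, we have $q_0=p+O(\alpha)$, so $\mathrm{kl}(q_0\|p)=O(\alpha^2)$. Also $q_1\to p2^{I_{\rm ver}}/(1-p+p2^{I_{\rm ver}})$. Substitution gives the stated limit. ∎

## Appendix C: Proofs for Appendix A

### C.1 Proof of Theorem 13

An oracle that verifies with probability $s>0$ has $\mathbb P(N=1|S=1)\le\beta/s$. Its rate is therefore at most

$$
1-h(\beta)+s\,h(\min\{\tfrac12,\beta/s\}),
$$

which is nondecreasing in $s$. To attain this at $s=\alpha$, take $X$ uniform, so that $N$ is independent of $Z$. Let $S$ depend only on $N$, with $\mathbb P(N=1|S=1)=\min\{1/2,\beta/\alpha\}$. Theorem 8 gives offline achievability.

Now consider an offline one-batch protocol at $\alpha=2\beta$, with its randomness fixed. Put $\nu_i=\mathbb P(X_i=1|Z^K)$, and let $S_i$ indicate verification. The gain is at most

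$$
K(1-h(\beta))+\sum_i\mathbb E[S_ih(\nu_i)].
$$

Condition on all screening outputs except $Z_i$. The two possible posterior odds differ by the factor $((1-\beta)/\beta)^2$. For small $\tau>0$, at most one value $z$ of $Z_i$ therefore gives $|\nu_i-\frac12|\le\tau$.

If $\nu$ is the resulting posterior probability that $X_i\ne z$, Bayes' rule shows that this value has conditional probability

$$
\Big(\frac\nu\beta+\frac{1-\nu}{1-\beta}\Big)^{-1}.
$$

At $\nu=1/2$ this equals $2\beta-2\beta^2$. For a small enough $\tau$ depending only on $\beta$, we thus have $\mathbb P(|\nu_i-\frac12|\le\tau)\le2\beta-\beta^2$. Since $\sum_iS_i\le2\beta K$,

$$
\sum_i\mathbb E[S_ih(\nu_i)]\le2\beta K-\beta^2\big(1-h(\tfrac12+\tau)\big)K .\qquad∎
$$

### C.2 Proof of Proposition 14

Each read contributes at most $C_W$ to (2), so $C(\alpha)\le\alpha C_W$.

For the reverse inequality, draw $X$ from a capacity-achieving law. Make a first read with probability $\alpha/(1+\kappa+\dots+\kappa^{d-1})$. After an output $v$, and while fewer than $d$ reads have been made, continue with probability $\min_{x'}W(v|x')/W(v|X)$.

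The probability of producing any given file and then continuing does not depend on $X$. So $X$ has the capacity-achieving law before every read, and each read contributes exactly $C_W$. Each continuation has overall probability $\kappa$, so the expected number of reads is $\alpha$. ∎
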